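# Łukasiewicz Description Logics at Finite, Rational and Real Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the answers of a fuzzy $\mathcal{ALC}$ knowledge base can depend on the available truth degrees, under Łukasiewicz logic and with cyclic axioms allowed. The degrees may form any subalgebra of the rational unit interval, or the whole real interval. We prove that four conditions are necessary and sufficient: (*i*) more degrees give more attainable answers; (*ii*) the answers at precision $1/n$ are computable in time polynomial in $n$; (*iii*) the answers over infinite algebras of rationals are uniformly $\Sigma^1_1$; and (*iv*) the answers over the reals form an effectively closed set. This characterizes the sets of precisions at which a knowledge base can be satisfiable, as well as the possible best degree bounds. It also shows that satisfiability over rational degrees is $\Sigma^1_1$-complete.

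## 1 INTRODUCTION

Fuzzy *Description Logics* (DLs) describe vague concepts by letting an individual belong to a concept to some degree. Their central reasoning task is the *Best Degree Bound* (BDB) problem, which asks for the greatest degree to which an assertion follows from a knowledge base.

However, there is more than one choice for the set of degrees. In his work on fuzzy concrete domains, Straccia [17] defines the semantics over the rationals in $[0,1]$. For his calculus he assumes finitely many degrees, such as those a computer represents at a fixed precision. Much of the later literature uses the real interval.

For acyclic terminologies, the calculus of [17] reduces the BDB problem to one *bounded Mixed Integer Program* (bMIP). Such a program attains its optimum at a rational point, so the reals, the rationals and a suitable finite precision give the same bound. Recursive definitions are left open in [17]. Under Łukasiewicz logic, general axioms are now known to be undecidable over the reals [5, 7] and decidable at each finite precision [4, 6]. Hence the choice of degrees must matter.

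We ask how much it can matter: *for a fixed knowledge base and query, which functions from sets of degrees to answers occur?* We give a complete answer for fuzzy $\mathcal{ALC}$ under Łukasiewicz logic with cyclic axioms. It covers all subalgebras of the rational unit interval and the real interval simultaneously (Theorem 1). Its main consequences are:

- (*i*) The sets of $n$ for which a knowledge base is satisfiable at precision $1/n$ are exactly the sets that are closed under multiples and decidable in time polynomial in $n$.
- (*ii*) Satisfiability over the rational, the decimal or the dyadic degrees is $\Sigma^1_1$-complete. So no effective calculus refutes exactly the knowledge bases without a rational model, although such a calculus exists for real models.
- (*iii*) The best degree bounds at finite, rational and real precision obey no laws beyond monotonicity and their respective computability conditions.
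- (*iv*) Over the reals, the modifiers whose graphs a knowledge base can represent are exactly the computable ones. This includes $\mathtt{very}(x)=x^2$, which has no bMIP representation.

Our knowledge bases use only the axioms $A\sqsubseteq C$ of [17], with the ban on cycles lifted. They need neither concrete domains nor built-in modifiers.

Section 2 fixes the logic. Section 3 proves the characterization and derives its consequences. Section 4 covers earlier work and Section 5 concludes. Two technical lemmas are proved in the appendices.

## 2 DESCRIPTION LOGICS OVER SCALES OF DEGREES

**Syntax.** Concepts are built from concept names $A$ and role names $R$ by

$$C\longrightarrow \top\mid\bot\mid A\mid C_1\sqcap C_2\mid C_1\sqcup C_2\mid\neg C\mid\forall R.C\mid\exists R.C .$$

A *TBox* is a finite set of axioms $C\sqsubseteq D$. It is *primitive* if its left-hand sides are pairwise distinct concept names; cycles are permitted. An *ABox* is a finite set of assertions $\langle a{:}C,r\rangle$ and $\langle(a,b){:}R,r\rangle$ with rational $r\in[0,1]$. A *knowledge base* $\mathcal K$ consists of a TBox and an ABox.

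**Semantics.** We use the Łukasiewicz operations

$$\ominus x=1-x,\quad x\otimes y=\max(0,x+y-1),\quad x\oplus y=\min(1,x+y),\quad x\Rightarrow y=\ominus x\oplus y .$$

An interpretation $\mathcal I$ has a nonempty domain. It maps individuals to elements, concept names to fuzzy sets and role names to fuzzy relations. The constructors $\top,\bot,\neg,\sqcap,\sqcup$ are evaluated by $1,0,\ominus,\otimes,\oplus$, and

$$(\forall R.C)^{\mathcal I}(w)=\inf_{w'}R^{\mathcal I}(w,w')\Rightarrow C^{\mathcal I}(w'),\qquad(\exists R.C)^{\mathcal I}(w)=\sup_{w'}R^{\mathcal I}(w,w')\otimes C^{\mathcal I}(w').$$

An axiom $C\sqsubseteq D$ holds if $C^{\mathcal I}\le D^{\mathcal I}$ pointwise. An assertion $\langle\alpha,r\rangle$ holds if $\alpha$ has value at least $r$. An interpretation is *witnessed* if the displayed infima and suprema are always attained [10].

**Scales.** A *rational scale* is a subset of $[0,1]\cap\mathbb Q$ that contains $0$ and is closed under $\ominus$ and $\oplus$. Examples are $L_n=\{0,\frac1n,\dots,1\}$, the dyadic fractions, the decimal fractions and $L_{\mathbb Q}=[0,1]\cap\mathbb Q$. A *scale* is a rational scale or $L_{\mathbb R}=[0,1]$.

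By Euclid's algorithm, a scale contains $L_m$ as soon as it contains some fractions with least common denominator $m$. So the finite scales are the $L_n$, and each infinite rational scale is the union of a strictly increasing sequence of finite ones. An *$L$-model* is a model in which all roles and all concepts take their values in $L$.

**Profiles.** A *query* is a tuple $(a{:}Q_1,\dots,a{:}Q_k)$, where $k\ge1$ and the $Q_i$ are concepts. Given $\mathcal K$ and a query, let

$$X_L=\{(Q_1^{\mathcal I}(a^{\mathcal I}),\dots,Q_k^{\mathcal I}(a^{\mathcal I})):\ \mathcal I\text{ is an }L\text{-model of }\mathcal K\}.$$

The family $(X_L)$, indexed by all scales, is the *profile*. The *witnessed profile* is defined in the same way from witnessed models. For $L=L_n,L_{\mathbb Q},L_{\mathbb R}$ we write $X_n,X_{\mathbb Q},X_{\mathbb R}$.

The profile determines the answers to the usual reasoning tasks. The knowledge base is *$L$-satisfiable* iff $X_L\neq\emptyset$. For $k=1$, the best degree bound is $glb_L(\mathcal K,a{:}Q_1)=\inf X_L$, where $\inf\emptyset=1$.

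**Example 1** *The ABox $\{\langle a{:}A,\frac13\rangle,\langle a{:}\neg A,\frac23\rangle\}$ is $L_n$-satisfiable iff $3$ divides $n$. Bobillo, Bou and Straccia [3] give a knowledge base whose witnessed models contain all the degrees $1-2^{-i}$, $i\geq1$. It is satisfiable over the dyadic fractions, but over no $L_n$.*

Finally, we need some notions of effectivity. A *box* in $[0,1]^d$ is the set defined by a finite conjunction of conditions $\zeta>a/q$, where $\zeta$ is $z_i$ or $1-z_i$, and $0\le a<q$ are integers. Boxes form a base for the topology of the cube. *The integers in a box are always written in unary.*

A subset of the cube is *effectively closed* if some algorithm enumerates boxes whose union is its complement. A relation is $\Sigma^1_1$ if it is defined, without parameters, by an arithmetical formula preceded by an existential quantifier over functions $\mathbb N\to\mathbb N$ [16].

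## 3 THE PROFILES OF FUZZY $\mathcal{ALC}$

**Theorem 1** *Let $X_L\subseteq L^k$ be given for every scale $L$. Under Łukasiewicz logic, $(X_L)$ is the profile of some knowledge base and query iff the following hold.*

- **P1.** *If $L\subseteq L'$ then $X_L\subseteq X_{L'}$.*
- **P2.** *The set $X_n$ can be listed in time polynomial in $n$.*
- **P3.** *The relation "$L$ is an infinite rational scale and $x\in X_L$", between a set $L$ of rationals and a rational tuple $x$, is $\Sigma^1_1$.*
- **P4.** *The set $X_{\mathbb R}$ is effectively closed.*

*The same conditions characterize witnessed profiles. When they hold, one knowledge base has $(X_L)$ as both its profile and its witnessed profile. It consists of a primitive TBox and one assertion $\langle a{:}S,1\rangle$. It can be computed from an algorithm with a polynomial time bound for P2, a formula for P3 and an enumerator for P4.*

The difficulty lies in sufficiency. Axioms express only non-strict inequalities, so we cannot simply ask a model for a positive number $1/n$ to compute with. Moreover, a model over $L_n$ has no finer degrees for intermediate results.

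The idea is to have the model choose a *marker* from a closed set. This set contains one fraction $y_m$ of each denominator $m$, together with their irrational limit $\xi$. A finite scale contains finitely many markers. An infinite rational scale contains infinitely many, and so permits unbounded choices. Only the real scale contains $\xi$. Recursive definitions check the choices, using only degrees generated by the numbers being checked.

**Necessity of the conditions.** We use type elimination [15] and compactness.

**Proposition 1** *Every profile and every witnessed profile satisfies P1–P4.*

*Proof.* P1 is immediate.

For P2 and P4, let $L$ be $L_n$ or $L_{\mathbb R}$, so that $L$ is compact. Replace each $\forall R.C$ by $\neg\exists R.\neg C$, and let $\Gamma$ be the set of subconcepts of $\mathcal K$ and the query. A *type* is a map $t:\Gamma\to L$ that respects the propositional constructors and satisfies $t(C)\le t(D)$ for each axiom $C\sqsubseteq D$. Put

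$$\rho_R(t,t')=\min_{\exists R.C\in\Gamma}\big(t'(C)\Rightarrow t(\exists R.C)\big),\qquad\min\emptyset=1 .$$

This is the largest $r$ with $r\otimes t'(C)\le t(\exists R.C)$ for all $\exists R.C\in\Gamma$. A set of types *supports* $t$ if, for each $\exists R.C\in\Gamma$, it contains a $t'$ with $\rho_R(t,t')\otimes t'(C)=t(\exists R.C)$.

Let $H_0$ be the set of all types, and let $H_{i+1}$ consist of the members of $H_i$ supported by $H_i$. These sets are compact. By compactness, $H=\bigcap_iH_i$ supports each of its members.

We claim that $x\in X_L$ iff the individuals $b$ can be assigned types $t_b\in H$ such that:

- $t_b(C)\ge r$ for each assertion $\langle b{:}C,r\rangle$;
- $\rho_R(t_b,t_{b'})\ge r$ for each assertion $\langle(b,b'){:}R,r\rangle$;
- $t_a(Q_j)=x_j$ for all $j$.

Given an $L$-model, consider the topological closure of the set of types of its elements. The degree of a role between two elements is at most $\rho_R$ of their types. Taking convergent subsequences of approximate witnesses therefore shows that this closure supports each of its members. So it lies in every $H_i$, and the types of the individuals give the assignment.

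Conversely, take $H$ as domain. Interpret $A\in\Gamma$ by $t\mapsto t(A)$, other concept names by $0$, each $R$ by $\rho_R$, and each $b$ by $t_b$. Induction gives $C^{\mathcal I}(t)=t(C)$ for $C\in\Gamma$, so this is an $L$-model with answer $x$. Every concept is a continuous function on the compact set $H$, so the model is witnessed. The claim thus holds for both kinds of profile.

For $L_n$ there are at most $(n+1)^{|\Gamma|}$ types, and P2 follows. For $L_{\mathbb R}$, let $X^{(i)}$ be the compact set obtained by using $H_i$ instead of $H$ in the claim. By compactness, $X_{\mathbb R}=\bigcap_iX^{(i)}$. From $i$ we can compute a definition of $X^{(i)}$ in the decidable theory of $(\mathbb R,+,\le,1)$. Enumerating the boxes disjoint from some $X^{(i)}$ gives P4.

For P3, every $L$-model restricts to a countable one with the same concept values. Indeed, start from the individuals and repeatedly add, for each element and each quantified concept, a sequence of approximate witnesses, or a witness if there is one. For rational $L$, the table of all concept and role values of a countable model is coded by a function $\mathbb N\to\mathbb N$. That a function codes a (witnessed) $L$-model of $\mathcal K$ with answer $x$ is an arithmetical condition. ∎

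**Rule programs.** For sufficiency we first describe a way of computing with recursive definitions. A *form* is an affine function $\ell(u)$ with integer coefficients. Its *truncation* is $[\ell]=\min(1,\max(0,\ell))$. By McNaughton's theorem [13], from $\ell$ one can compute a role-free concept whose value is $[\ell]$ of the values of concept names $U_1,U_2,\dots$. We denote this concept by $[\ell]$ too. In particular, scales are closed under truncated forms. The maximum of two concepts is expressed by $(C\sqcap\neg D)\sqcup D$.

A *program* is a finite set of rules

$$P(u)\leftarrow \ell_1(u)>0,\dots,\ell_r(u)>0,\ P_1(f_1(u)),\dots,P_s(f_s(u)).\tag{1}$$

Here $r,s\ge0$, $u$ is a tuple of distinct variables over $[0,1]$, the $\ell_i$ are forms, and the $f_j$ are tuples of truncated forms. The inequalities are called *guards*. A fact $P(u)$ is *derivable* if it has a finite derivation tree. Guards are strict and the $f_j$ are continuous. Hence, for each $i$, the set of $u$ for which $P(u)$ has a derivation of height at most $i$ is open in the cube.

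For a role $R$, a concept name $N$ and a tuple $F$ of concepts, let $\mathsf{Call}(R,N,F)$ be the conjunction of

$$\exists R.\top,\qquad\forall R.N,\qquad\neg F_i\sqcup\forall R.U_i,\qquad F_i\sqcup\forall R.\neg U_i\qquad(1\le i\le|F|).$$

**Lemma 1** *(a) Suppose $N$ takes only the values $0$ and $1$, and $\mathsf{Call}(R,N,F)$ has value $1$ at $w$. Then for each $\delta\in(0,1)$ some $w'$ has $N(w')=1$ and $|U_i(w')-F_i(w)|<\delta$ for all $i\le|F|$.*

*(b) Suppose $R(w,\cdot)$ is $1$ at $w'$ and $0$ elsewhere, $N(w')=1$, and $U_i(w')=F_i(w)$ for all $i\le|F|$. Then $\mathsf{Call}(R,N,F)$ has value $1$ at $w$.*

*Proof.* In (a) all conjuncts have value $1$. The first gives a $w'$ with $R(w,w')>1-\delta$. The second gives $N(w')\ge R(w,w')>0$. The others give $F_i(w)<\delta+U_i(w')$ and $1-F_i(w)<\delta+1-U_i(w')$. Part (b) is direct evaluation. ∎

Given a program $\Pi$, take a concept name $N_P$ for each predicate $P$, and a separate role for each occurrence of an atom in a rule body. To rule (1), whose atoms have roles $R_1,\dots,R_s$, associate the concept

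$$\max\big(\neg[\ell_1],\dots,\neg[\ell_r],\ \mathsf{Call}(R_1,N_{P_1},f_1),\dots,\mathsf{Call}(R_s,N_{P_s},f_s)\big).\tag{2}$$

The empty maximum is $\bot$. Let $D_P$ be the conjunction of the concepts (2) over all rules with head $P$. The primitive TBox $\mathcal T_\Pi$ consists of the axioms

$$N_P\sqsubseteq N_P\sqcap N_P\sqcap D_P .$$

The intended meaning of $N_P$ is "$P$ is not derivable here". We write $U(w)$ for the tuple $(U_1(w),U_2(w),\dots)$ of the appropriate length.

For a scale $L$, define a structure $\mathcal I_L$ as follows. Its elements are the underivable facts $P(u)$ with arguments in $L$. At $P(u)$, the name $N_P$ has value $1$, the name $U_i$ has value $u_i$ for $i\le|u|$, and all other names have value $0$. The role $R_j$ of rule (1) links $P(u)$ to $P_j(f_j(u))$ with degree $1$ whenever both are elements. All other role degrees are $0$.

**Lemma 2** *(a) In every model of $\mathcal T_\Pi$, each $N_P$ takes only the values $0$ and $1$. If $N_P(w)=1$, then $P(U(w))$ is not derivable.*

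*(b) The axioms of $\mathcal T_\Pi$ hold at every element of $\mathcal I_L$.*

*Proof.* (a) The inequality $x\le x\otimes x$ forces $x\in\{0,1\}$. Suppose the second claim fails, and choose $P$ and $w$ with a derivation of least height. Let (1) be its last rule. The concept (2) has value $1$ at $w$ and all guards hold, so one of the calls, say the $j$-th, has value $1$. The fact $P_j(f_j(U(w)))$ has a derivation of smaller height, and so do all nearby facts. Lemma 1(a) then contradicts minimality.

(b) If $P(u)$ is underivable, then in each rule for $P$ either a guard fails or a body atom is underivable. In the first case some $\neg[\ell_i]$ has value $1$. In the second case Lemma 1(b) applies. ∎

For $z\in[0,1]^d$, let $\mathrm{den}(z)$ be the least $n$ with $z\in L_n^d$, or $\infty$ if there is none. The next lemma says that a program can spend time polynomial in $\mathrm{den}(z)$ on examining $z$. It is proved in Appendix B.

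**Lemma 3** *Suppose an algorithm, given $M\ge1$, lists finitely many boxes in $[0,1]^d$ in time polynomial in $M$. Let $O_M$ be their union. From the algorithm and its time bound one can compute a program with a $d$-ary predicate $\mathsf{Ref}$ such that:*

*(a) if $\mathsf{Ref}(z)$ is derivable, then $z\in O_M$ for some $M$;*

*(b) if $z\in O_M$ for some $M\le\mathrm{den}(z)$, then $\mathsf{Ref}(z)$ is derivable.*

**A graph for the profile.** From now on let $(X_L)$ satisfy P1–P4. We encode its rational part in one directed graph, which needs three ingredients.

First, let $\xi=1/\sqrt2$. Among the fractions in $[0,1]$ whose denominator in lowest terms is $m$, let $y_m$ be the one nearest to $\xi$. It is computable in time polynomial in $m$. Put $h(M)=2^{30}M^4$. The following is proved in Appendix A.

**Lemma 4** *In time polynomial in $M$ one can compute a closed interval $J_M$, with endpoints in $L_{32M^2}$ and length less than $1/M^2$, that is disjoint from $L_M$ and contains $\xi$ and all $y_m$ with $m>h(M)$. In particular, $y_m\to\xi$.*

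Second, let $G_m$ be $[0,1]^k$ minus the boxes that the enumerator of P4 prints in its first $m$ steps. The sets $G_m$ are closed and decreasing, and their intersection is $X_{\mathbb R}$.

Third, call a sequence $\mu$ of positive integers a *chain* if each $\mu_i$ is a proper divisor of $\mu_{i+1}$, and put $L(\mu)=\bigcup_iL_{\mu_i}$. By P3, the relation "$\mu$ is a chain and $x\in X_{L(\mu)}$" is $\Sigma^1_1$. Kleene's normal form [16] therefore gives uniformly decidable trees $T_x$, for $x\in L_{\mathbb Q}^k$, of finite sequences of pairs of positive integers, such that

$$\mu\text{ is a chain and }x\in X_{L(\mu)}\iff\text{for some }\beta,\ \big((\mu_i,\beta_i)\big)_{i\in\mathbb N}\text{ is a branch of }T_x .\tag{3}$$

A *node* is a pair $(x,\sigma)$ with $\sigma\in T_x$ nonempty. Its *modulus* is the first component of the last entry of $\sigma$. Fix a machine that prints all nodes in unary and without repetition, completing at most one in each step. The *code* of a node is the number $j\ge1$ of the step at which it is completed.

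The vertices of the graph, called *states*, are points of $L_{\mathbb Q}^{k+2}$. The states of *level* $m$ are of two kinds:

- *stationary* states $(x,y_m,0)$, where $x\in X_m$;
- *moving* states $(x,y_m,j/m)$, where $1\le j\le m$ and $j$ is the code of a node $(x,\sigma)$ whose modulus divides $m$.

A state determines its level and its kind, and a moving state determines its node. Each level has finitely many states. The *edges* are also of two kinds:

- a loop at each stationary state;
- an edge from a moving state of level $m$ with node $(x,\sigma)$ to a moving state of level $m'$ with node $(x,\sigma')$, whenever $m<m'$, $\sigma'$ is a child of $\sigma$, and $x\in G_{m'}$.

We identify an edge from $(x,s)$ to $(x,s')$ with the point $(x,s,s')\in[0,1]^{k+4}$. Its *level* is the level of its target. Every edge of level $m$ has $x\in G_m$; for loops this follows from P1.

**Lemma 5** *Let $L$ be a rational scale. Then $x\in X_L$ iff the graph has an infinite path $(x,s_0),(x,s_1),\dots$ with all coordinates in $L$.*

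*Proof.* Let $x\in X_L$. If $L=L_n$, repeat the loop at $(x,y_n,0)$. Otherwise $L=L(\mu)$ for a chain $\mu$, and (3) gives a branch of $T_x$. Let $j_i$ be the code of the node on this branch with modulus $\mu_i$. Choose terms $m_0<m_1<\cdots$ of $\mu$ with $m_i\ge\max(\mu_i,j_i)$. Then $\mu_i$ divides $m_i$, so $(x,y_{m_i},j_i/m_i)$ is a state with coordinates in $L$. These states form a path, since $x\in X_{\mathbb R}\subseteq G_m$ for all $m$.

Conversely, take such a path. If it visits level $m$, then $y_m\in L$ and so $L_m\subseteq L$. If the path repeats a loop of level $m$, then $x\in X_m\subseteq X_L$. Otherwise all its states are moving, and their nodes determine a branch of $T_x$. By (3), the first components of this branch form a chain $\mu$ with $x\in X_{L(\mu)}$. All but finitely many $\mu_i$ are moduli of nodes on the path, and so divide a visited level. Hence $L(\mu)\subseteq L$, and P1 gives $x\in X_L$. ∎

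We now add the real part of the profile. Put

$$Z=X_{\mathbb R}\times[0,1]^2\times\{\xi\}\times[0,1],\qquad E=\{\text{edges}\}\cup Z .$$

**Lemma 6** *There is a program $\Pi$ such that, for all $z\in[0,1]^{k+4}$, the fact $\mathsf{Ref}(z)$ is derivable iff $z\notin E$. In particular, $E$ is closed.*

*Proof.* Consider the closed sets

$$E_M=\{\text{edges of level}\le h(M)\}\ \cup\ \big(G_M\times[0,1]^2\times J_M\times[0,1]\big).$$

The product on the right contains $Z$. It also contains every edge of level $m>h(M)$, because such an edge has $x\in G_m\subseteq G_M$ and $y_m\in J_M$. So $E\subseteq E_M$ for all $M$.

Next, if $z\notin E$, then $z\notin E_M$ for some $M\le\mathrm{den}(z)$. If $\mathrm{den}(z)$ is finite, take $M=\mathrm{den}(z)$ and use $J_M\cap L_M=\emptyset$. If it is infinite, any large $M$ will do, since $z\notin Z$, the $G_M$ decrease to $X_{\mathbb R}$, and the $J_M$ shrink to $\xi$.

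By Lemma 3, it remains to list, in time polynomial in $M$, boxes whose union is the complement of $E_M$. By P2 and the definition of codes, the edges of level at most $h(M)$ can be listed in unary in polynomial time. Let $\Theta$ consist of $0$, $1$, the coordinates of these edges, the endpoints of $J_M$, and the endpoints of the boxes defining $G_M$.

A *cell* is a product of $k+4$ factors, each a point of $\Theta$ or an open interval between consecutive points of $\Theta$. There are polynomially many cells. The set $E_M$ is a union of cells, and these are found by testing one point in each cell.

The *star* of a cell is obtained by replacing each factor $\{\theta\}$ by its union with the adjacent open intervals. It is a box, and every cell inside it has the original cell in its closure. Since $E_M$ is closed, the star of a cell outside $E_M$ is disjoint from $E_M$. We list the stars of all cells outside $E_M$. ∎

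**The knowledge base.** Take $\Pi$ from Lemma 6, a new concept name $S$ and new roles $R',R''$. Let $\mathcal K$ consist of $\mathcal T_\Pi$, the assertion $\langle a{:}S,1\rangle$ and the axiom

$$S\sqsubseteq S\sqcap S\sqcap\mathsf{Call}\big(R',N_{\mathsf{Ref}},(U_1,\dots,U_{k+4})\big)\sqcap\mathsf{Call}\big(R'',S,(U_1,\dots,U_k,U_{k+3},U_{k+4})\big).$$

The query is $(a{:}U_1,\dots,a{:}U_k)$. Informally, the first call checks that an $S$-element holds a point of $E$. The second asks for a further point that starts where this one ends.

**Proposition 2** *The profile and the witnessed profile of $\mathcal K$ and this query both equal $(X_L)$.*

*Proof.* Let $x\in X_L$. There are points $z_i=(x,s_i,s_{i+1})\in E$, for $i\in\mathbb N$, with coordinates in $L$. For rational $L$ they come from Lemma 5. For $L_{\mathbb R}$ take $s_i=(\xi,0)$.

By Lemma 6, each $\mathsf{Ref}(z_i)$ is an element of $\mathcal I_L$. Add new elements $w_i$ with $U(w_i)=z_i$, $S(w_i)=1$ and all other names $0$. Link $w_i$ to $\mathsf{Ref}(z_i)$ by $R'$ and to $w_{i+1}$ by $R''$, both with degree $1$, and interpret $a$ as $w_0$. By Lemmas 1(b) and 2(b), this is a model of $\mathcal K$ with answer $x$. Its roles are crisp, and each element has at most one successor per role. So it is a witnessed $L$-model.

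Conversely, take any $L$-model with answer $x$. The name $S$ takes only the values $0$ and $1$. Let

$$V=\{U(w):S(w)=1\}\subseteq L^{k+4}.$$

By Lemmas 1(a), 2(a) and 6, each point of $V$ is a limit of points of $E$. So $V\subseteq E$.

Suppose $x\notin X_L$. Then $x$ has a neighbourhood $W$ such that every point of $V$ whose first $k$ coordinates lie in $W$ is an edge. For rational $L$, this is because $\xi\notin L$, so that $V\cap Z=\emptyset$. For $L_{\mathbb R}$, it is because $X_{\mathbb R}$ is closed.

Consider a point $(x,s,s')\in V$; the individual $a$ provides one. It is an edge, so $(x,s')$ is a state. This state is isolated among the states, because the $y_m$ are distinct rationals with an irrational limit and each level is finite.

By Lemma 1(a), $V$ contains points whose first $k+2$ coordinates are arbitrarily close to $(x,s')$. A sufficiently close one is an edge, and its source must be $(x,s')$ itself. So $V$ contains an edge $(x,s',s'')$.

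Iterating gives an infinite path with coordinates in the rational scale $L\cap\mathbb Q$. By Lemma 5 and P1 we get $x\in X_L$, a contradiction. ∎

The TBox of $\mathcal K$ is primitive and every step of its construction is effective. Propositions 1 and 2 thus prove Theorem 1.

**The Satisfiability problem.** The *spectrum* of a knowledge base is the set of $n$ for which it is $L_n$-satisfiable.

**Corollary 1** *A set of positive integers is a spectrum iff it is closed under multiples and membership of $n$ is decidable in time polynomial in $n$.*

*Proof.* Necessity follows from P1 and P2. For sufficiency, put $X_n=\emptyset$ for $n$ outside the set, and $X_L=\{0\}$ for all other scales. ∎

For instance, some knowledge base is satisfiable at precision $1/n$ exactly when $n$ is composite.

**Corollary 2** *The following hold for arbitrary and for primitive TBoxes, with or without the restriction to witnessed models.*

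*(a) For each decidable infinite rational scale $L$, $L$-satisfiability is $\Sigma^1_1$-complete. Hardness holds even among knowledge bases that have a real model.*

*(b) Being $L_n$-satisfiable for some $n$ is $\Sigma^0_1$-complete.*

*(c) Being $L_n$-satisfiable for all sufficiently large $n$ is $\Sigma^0_2$-complete.*

*Proof.* The upper bounds hold because the proof of Proposition 1 is uniform in $\mathcal K$. For the lower bounds we use the effectivity in Theorem 1.

(a) Let $B$ be a $\Sigma^1_1$-complete set and let $i\in\mathbb N$. Put $X_n=\emptyset$ and $X_{\mathbb R}=\{0\}$. To every infinite rational scale assign $\{0\}$ if $i\in B$, and $\emptyset$ otherwise. A formula for P3 is computable from $i$.

(b) Given a machine, realize the spectrum $\{n:\text{the machine halts within }n\text{ steps}\}$.

(c) Given an enumerator, call a prime $n$ *quiet* if no new element is printed in the steps $n^-+1,\dots,n$, where $n^-$ is the preceding prime (or $0$ if $n=2$). Realize the spectrum consisting of the composite numbers and the quiet primes. It is cofinite iff the enumerated set is finite, and finiteness is $\Sigma^0_2$-complete [16]. ∎

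In contrast, unsatisfiability over the reals is recursively enumerable. It holds iff one of the sets $X^{(i)}$ in the proof of Proposition 1 is empty.

**The BDB problem.** We can also say exactly which combinations of best degree bounds occur.

**Corollary 3** *Numbers $g_1,g_2,\dots,g_{\mathbb Q},g_{\mathbb R}\in[0,1]$ are the best degree bounds of one concept assertion with respect to one knowledge base, over $L_1,L_2,\dots,L_{\mathbb Q},L_{\mathbb R}$ respectively, iff:*

*(i) $g_{\mathbb R}\le g_{\mathbb Q}\le g_{mn}\le g_n$ for all $m,n$;*

*(ii) $g_n$ lies in $L_n$ and is computable in time polynomial in $n$;*

*(iii) $\{r\in L_{\mathbb Q}:r>g_{\mathbb Q}\}$ is $\Sigma^1_1$;*

*(iv) $\{r\in L_{\mathbb Q}:r<g_{\mathbb R}\}$ is recursively enumerable.*

*Proof.* P1 and P2 give (i) and (ii). For $r\in L_{\mathbb Q}$, we have $r>g_{\mathbb Q}$ iff some $x\in X_{\mathbb Q}$ is below $r$, which gives (iii). Also, $r<g_{\mathbb R}$ iff $r<1$ and finitely many of the boxes from P4 cover $[0,r]$, which gives (iv).

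Conversely, put $X_n=L_n\cap[g_n,1]$ and $X_{\mathbb R}=[g_{\mathbb R},1]$. For infinite rational $L$, put $X_L=L\cap\big((g_{\mathbb Q},1]\cup\bigcup_nX_n\big)$. This family satisfies P1–P4 and has the required infima. ∎

**Example 2** *There are a knowledge base, satisfiable over every scale, and an assertion whose best degree bound is $1$ at every finite precision, $1/2$ over the rationals and $0$ over the reals.*

**Modifiers.** Say that a knowledge base and query *represent* a function $f:[0,1]^j\to[0,1]$ if $X_{\mathbb R}$ is the graph of $f$. Computability of $f$ is meant in the sense of computable analysis [19].

**Corollary 4** *A function $f:[0,1]^j\to[0,1]$ is representable iff it is computable.*

*Proof.* The graph of a computable function is effectively closed. So Theorem 1 applies, with $X_L=\emptyset$ for rational $L$.

Conversely, let the graph be effectively closed, and let $x$ and a rational $\delta>0$ be given. Search for a rational $r$ and a closed rational rectangle $B$ that is a neighbourhood of $x$ in the cube, such that finitely many enumerated boxes cover $B\times\big([0,1]\setminus(r-\delta,r+\delta)\big)$. The search succeeds by compactness, and then $|f(x)-r|<\delta$. ∎

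**Example 3** *For $\mathtt{very}(x)=x^2$, the family $X_L=\{(x,y)\in L^2:y=x^2\}$ satisfies P1–P4. So one primitive TBox defines this relation exactly, over all scales at once.*

## 4 RELATED WORK

Our question comes from Straccia ([17]), who uses rational degrees, assumes a fixed precision, excludes cycles and notes that $x^2$ is not bMIP-representable. His calculus is for acyclic TBoxes, and our results do not affect it.

Bobillo, Bou and Straccia ([3]) show that general axioms can force infinitely many degrees. Cerami and Straccia ([7]) prove undecidability under Łukasiewicz logic, and Borgwardt, Distel and Peñaloza ([5]) extend undecidability to large classes of fuzzy DLs. Passing a degree to a role successor, as our calls do, is a technique of these works. Baader, Borgwardt and Peñaloza ([2]) reduce consistency to a solvability test for systems of inequations. Vidal ([18]) shows that global consequence in Łukasiewicz modal logic is not recursively axiomatizable. Reasoning over a given finite scale is treated in [4, 6].

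To our knowledge, no earlier work characterizes spectra or profiles, or determines the complexity of DL satisfiability over the rationals. The new part of Theorem 1 is sufficiency; necessity uses standard methods. In particular, the recursive enumerability of unsatisfiability over the reals is known even for first-order Łukasiewicz logic (see [9]), and witnessed models are due to Hájek ([10]). Montagna and Noguera ([14]) study the arithmetical complexity of first-order fuzzy logics over classes of finite, rational and real chains. For propositional Łukasiewicz logic, a computable finite precision always suffices [1].

Corollary 1 is modelled on the theorem of Jones and Selman ([12]) that the spectra of first-order sentences are the sets decidable nondeterministically in time polynomial in $n$. There $n$ counts individuals, whereas here it measures precision. The encoding of computation tables by Horn rules in Appendix B is classical (see [8]). So is the use of unbounded choices to follow a branch of a recursive tree (see [11]).

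## 5 CONCLUSIONS AND OUTLOOK

We have characterized the profiles of fuzzy $\mathcal{ALC}$ under Łukasiewicz logic with cyclic axioms. Apart from monotonicity and one effectivity condition for each kind of scale, the answers are unconstrained. Increasing the precision of a reasoner need not bring its answers near the rational or the real ones. Restricting the degrees to the rationals makes satisfiability much harder than it is over the reals.

Two extensions remain open. We have not treated proper subalgebras of $[0,1]$ that contain irrational numbers. Our programs also use Łukasiewicz addition, so they do not determine the profiles of Zadeh logic with a given set of modifiers or fuzzy domain predicates.

## A ON FRACTIONS CLOSE TO $1/\sqrt2$

We prove Lemma 4. Let $m$ have $\omega$ distinct prime factors. By inclusion and exclusion, a half-open interval of length $2\cdot4^\omega$ contains at least

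$$2\cdot4^\omega\prod_{p\mid m}\Big(1-\frac1p\Big)-2^\omega\ \ge\ 2^\omega>0$$

integers coprime to $m$. Six primes are smaller than $16$ and all others satisfy $4\le\sqrt p$, so $4^\omega\le4^6\sqrt m$. Hence some $a$ coprime to $m$ has $|a/m-\xi|\le4^6/\sqrt m$. For $m>h(M)$ this bound is less than $1/(8M^2)$. In particular $a/m\in[0,1]$, and therefore

$$|y_m-\xi|<\frac1{8M^2}.$$

On the other hand, every $a/M\in L_M$ satisfies

$$\Big|\frac aM-\xi\Big|=\frac{|2a^2-M^2|}{2M^2\,(a/M+\xi)}>\frac1{4M^2}.$$

Let $b=\lfloor32M^2\xi\rfloor$ and

$$J_M=\Big[\frac{b-4}{32M^2},\ \frac{b+5}{32M^2}\Big].$$

This interval contains every number within $1/(8M^2)$ of $\xi$. Each of its points is within $5/(32M^2)<1/(4M^2)$ of $\xi$. So it has the required properties. ∎

## B RULES FOR POLYNOMIAL TIME

We prove Lemma 3. The program extracts a small positive degree from $z$ and uses its multiples as digits. With these it simulates a machine that prints each box as a list of instructions, and it then executes one such list on $z$. Arguments of body atoms are understood to be truncated.

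**Boxes as words.** We use an accumulator $\eta\in[0,1]$ and the following letters, where $\zeta$ ranges over the $2d$ forms $z_i$ and $1-z_i$.

| letter | guard | new value of $\eta$ |
|---|---|---|
| $\mathsf{add}_\zeta$ | none | $[\eta+\zeta]$ |
| $\mathsf{carry}_\zeta$ | $\eta+\zeta-1>0$ | $[\eta+\zeta-1]$ |
| $\mathsf{check}$ | $\eta>0$ | $0$ |

A word *accepts* $z$ if all guards hold when it is executed from $\eta=0$.

For a condition $\zeta>a/q$, put $c_j=\lfloor ja/q\rfloor$. Its word has $q$ letters followed by $\mathsf{check}$. The $j$-th letter is $\mathsf{carry}_\zeta$ if $c_j=c_{j-1}+1$, and $\mathsf{add}_\zeta$ if $c_j=c_{j-1}$. We claim that this word accepts $z$ iff $\zeta>a/q$. Let $\eta_j$ be the accumulator after $j$ letters.

If the word accepts, induction gives $c_j+\eta_j\le j\zeta$. Since $\eta_q>0$, we get $a<q\zeta$.

Conversely, let $\zeta>a/q$, and assume $\eta_{j-1}\ge(j-1)a/q-c_{j-1}$, which holds for $j=1$. Then $\eta_{j-1}+\zeta>ja/q-c_{j-1}$. Since $0\le ja/q-c_j<1$, the guard of the $j$-th letter holds and $\eta_j>ja/q-c_j$. In the end $\eta_q>0$, which proves the claim.

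The word of a box is the concatenation of the words of its conditions. It accepts exactly the points of the box.

**The machine.** Boxes are written in unary, so their words have polynomial length. Hence there are a constant $e\ge2$ and a deterministic one-tape machine that behave as follows for all $M\ge2$. The machine starts on cell $0$ with input $1^M$. It stays within the cells $0,\dots,\Omega$, where $\Omega=M^e-1$, and halts within $\Omega$ steps. Its tape then holds

$$\#W_1\#\cdots\#W_s\#$$

followed by blanks, where the $W_i$ are the words of the boxes listed for $M$. We let a halting configuration repeat forever.

The *content* of a cell is its letter, together with the state if the head is there. It is determined by the previous contents of the cell and its neighbours.

**Numbers.** Fix parameters $\varepsilon>0$ and $\tau=(M-1)\varepsilon\le1$, where $M\ge2$. A digit $c\in\{0,\dots,M-1\}$ is stored as $u=c\varepsilon$. The following tests are all strict guards:

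$$\begin{aligned}c=0&\iff\varepsilon-u>0,&\qquad c\neq0&\iff u>0,\\ c=M-1&\iff u+\varepsilon-\tau>0,&\qquad c\ne M-1&\iff\tau-u>0.\end{aligned}$$

A number $p\in\{0,\dots,\Omega\}$ is stored as $e$ digits in base $M$. Each of the conditions $p=0$, $p=\Omega$ and $p<M$, and each of their negations, is a finite disjunction of conjunctions of digit tests.

For $p\ne\Omega$, the digits of $p+1$ are given by forms once we know the lowest position whose digit is not $M-1$. For $p\neq0$, the digits of $p-1$ are given by forms once we know the lowest position whose digit is not $0$. So a rule that uses these conditions and operations abbreviates finitely many rules of the form (1), and these rules do not depend on $M$.

**Simulation.** The predicates in this paragraph carry $z,\varepsilon,\tau$ as further arguments, which are passed on unchanged. For each content $\gamma$ we use a predicate $\mathsf{Cell}_\gamma(t,p)$.

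Three rules with the condition $t=0$ give the initial contents. They cover the cases $p=0$, $0<p<M$ and $p\ge M$. Whenever contents $\gamma_1,\gamma_2,\gamma_3$ of adjacent cells produce $\gamma$ in the middle cell, we add

$$\begin{aligned}\mathsf{Cell}_\gamma(t,p)\leftarrow{}& t\ne0,\ p\ne0,\ p\ne\Omega,\\&\mathsf{Cell}_{\gamma_1}(t-1,p-1),\ \mathsf{Cell}_{\gamma_2}(t-1,p),\ \mathsf{Cell}_{\gamma_3}(t-1,p+1).\end{aligned}$$

The rules for $p=0$ and $p=\Omega$ omit the missing neighbour and treat it as blank. By induction on $t$, the fact $\mathsf{Cell}_\gamma(t,p)$ is derivable iff cell $p$ has content $\gamma$ at time $t$.

The output is read by the following rules. In the first, $\gamma$ is any content with letter $\lambda$. In the fourth, $\lambda$ is any letter from the table, and $\eta_\lambda$ is the new accumulator value it prescribes.

$$\begin{aligned}
\mathsf{Out}_\lambda(p)&\leftarrow\mathsf{Cell}_\gamma(\Omega,p)\\
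\mathsf{Seek}(p)&\leftarrow p\ne\Omega,\ \mathsf{Seek}(p+1)\\
\mathsf{Seek}(p)&\leftarrow p\ne\Omega,\ \mathsf{Out}_\#(p),\ \mathsf{Run}(p+1,0)\\
\mathsf{Run}(p,\eta)&\leftarrow p\ne\Omega,\ \text{guard of }\lambda,\ \mathsf{Out}_\lambda(p),\ \mathsf{Run}(p+1,\eta_\lambda)\\
\mathsf{Run}(p,\eta)&\leftarrow\mathsf{Out}_\#(p)
\end{aligned}$$

Thus $\mathsf{Seek}(0)$ is derivable iff some $W_i$ accepts $z$. With the parameters shown, this says

$$\mathsf{Seek}(z,\varepsilon,\tau;0)\text{ is derivable}\iff z\in O_M .\tag{4}$$

**Finding the parameters.** Let $v=(v_0,\dots,v_d)$. For $i\ne j$, let $v^{ij}$ be $v$ with $v_i$ replaced by $[v_i-v_j]$. The remaining rules are

$$\begin{aligned}
\mathsf{Ref}(z)&\leftarrow\mathsf{Euc}(z;1,z_1,\dots,z_d)\\
\mathsf{Euc}(z;v)&\leftarrow\mathsf{Euc}(z;v^{ij})\\
\mathsf{Euc}(z;v)&\leftarrow v_i>0,\ \mathsf{Grow}(z,v_i,v_i)\\
\mathsf{Grow}(z,\varepsilon,\tau)&\leftarrow1-\tau-\varepsilon>0,\ \mathsf{Grow}(z,\varepsilon,\tau+\varepsilon)\\
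\mathsf{Grow}(z,\varepsilon,\tau)&\leftarrow\mathsf{Seek}(z,\varepsilon,\tau;0).
\end{aligned}$$

In addition, for each box listed for $M=1$, we add a rule for $\mathsf{Ref}(z)$ whose body consists of the guards $q\zeta-a>0$ of that box.

For (a), consider a derivation of $\mathsf{Ref}(z)$. If it uses one of these additional rules, then $z\in O_1$. Otherwise it contains a fact $\mathsf{Seek}(z,\varepsilon,\tau;0)$ with $\varepsilon>0$ and $\tau=(M-1)\varepsilon\le1$ for some $M\ge2$. Then $z\in O_M$ by (4).

For (b), the case $M=1$ is covered by the additional rules, so let $2\le M\le\mathrm{den}(z)$. The second rule can carry out Euclid's algorithm by subtraction. If $z$ is rational, it produces the entry $1/\mathrm{den}(z)$. If some $z_i$ is irrational, it produces arbitrarily small positive entries from $1$ and $z_i$. In both cases we obtain an entry $\varepsilon$ with $0<\varepsilon\le1/M$. Since $(M-1)\varepsilon<1$, the fourth rule can raise $\tau$ from $\varepsilon$ to $(M-1)\varepsilon$. By (4), $\mathsf{Ref}(z)$ is derivable. ∎

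## References

[1] S. Aguzzoli and A. Ciabattoni. Finiteness in infinite-valued Łukasiewicz logic. *Journal of Logic, Language and Information*, 9, 2000.

[2] F. Baader, S. Borgwardt and R. Peñaloza. On the decidability status of fuzzy $\mathcal{ALC}$ with general concept inclusions. *Journal of Philosophical Logic*, 44, 2015.

[3] F. Bobillo, F. Bou and U. Straccia. On the failure of the finite model property in some fuzzy description logics. *Fuzzy Sets and Systems*, 172, 2011.

[4] F. Bobillo and U. Straccia. Reasoning with the finitely many-valued Łukasiewicz fuzzy description logic $\mathcal{SROIQ}$. *Information Sciences*, 181, 2011.

[5] S. Borgwardt, F. Distel and R. Peñaloza. The limits of decidability in fuzzy description logics with general concept inclusions. *Artificial Intelligence*, 218, 2015.

[6] S. Borgwardt and R. Peñaloza. The complexity of lattice-based fuzzy description logics. *Journal on Data Semantics*, 2, 2013.

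[7] M. Cerami and U. Straccia. On the (un)decidability of fuzzy description logics under Łukasiewicz t-norm. *Information Sciences*, 227, 2013.

[8] E. Dantsin, T. Eiter, G. Gottlob and A. Voronkov. Complexity and expressive power of logic programming. *ACM Computing Surveys*, 33, 2001.

[9] P. Hájek. *Metamathematics of Fuzzy Logic*. Kluwer, 1998.

[10] P. Hájek. Making fuzzy description logic more general. *Fuzzy Sets and Systems*, 154, 2005.

[11] D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *Journal of the ACM*, 33, 1986.

[12] N. D. Jones and A. L. Selman. Turing machines and the spectra of first-order formulas. *Journal of Symbolic Logic*, 39, 1974.

[13] R. McNaughton. A theorem about infinite-valued sentential logic. *Journal of Symbolic Logic*, 16, 1951.

[14] F. Montagna and C. Noguera. Arithmetical complexity of first-order predicate fuzzy logics over distinguished semantics. *Journal of Logic and Computation*, 20, 2010.

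[15] V. R. Pratt. Models of program logics. In *Proc. FOCS*, 1979.

[16] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[17] U. Straccia. Description logics with fuzzy concrete domains. In *Proc. UAI*, 2005. arXiv:1207.1410.

[18] A. Vidal. Undecidability and non-axiomatizability of modal many-valued logics. *Journal of Symbolic Logic*, 87, 2022.

[19] K. Weihrauch. *Computable Analysis*. Springer, 2000.
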